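\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf An elementary proof of bootstrap validity for the mean accumulated persistence function, with a view to two-sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accumulated persistence function summarizes a persistence diagram by a non-decreasing step function. Biscio and M{\o}ller showed that the bootstrap gives an asymptotically valid confidence band for its mean. Their proof, like the later ones for monotone processes, rests on a Donsker theorem and the Gin\'e--Zinn bootstrap theorem. We give a short proof which uses neither. Random rounding turns the fluctuation of the empirical mean into a random walk, and Doob's inequality then bounds its fourth moment. This one bound controls the statistic, controls its bootstrap version, and shows that their common limit law has no atoms. No assumption is added, and the limiting coverage is identified exactly. The same argument justifies the bootstrap two-sample test. The appendix contains complete proofs.
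\end{abstract}

\section{Introduction}

In topological data analysis, inference about a sample of persistence diagrams is often carried out after each diagram has been converted into a function of one variable. This note concerns the accumulated persistence function (APF) of \citet{BM} and their main theorem, on a bootstrap confidence region for the mean APF. No knowledge of persistent homology is required. Section~\ref{s:apf} recalls the few properties of the APF that matter here, and Section~\ref{s:background} describes the existing proofs and how ours differs.

\subsection{The accumulated persistence function}\label{s:apf}

A persistence diagram records finitely many topological features by their birth times $b_i$, death times $d_i$, and multiplicities $c_i$, where $0\le b_i<d_i<\infty$ for $i=1,\ldots,n$. In terms of the meanages $m_i=(b_i+d_i)/2$ and lifetimes $l_i=d_i-b_i$, its APF is
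\[
A(m)=\sum_{i=1}^n c_i\,l_i\,1(m_i\le m),\qquad m\ge0 .
\]
\citet{BM} consider random diagrams for which, almost surely, all $d_i\le T$ and $\sum_i c_i\le n_{\max}$, where $T$ and $n_{\max}$ are constants. Then, with $L=Tn_{\max}$,
\begin{equation}\label{e:mono}
A:[0,T]\to[0,L]\ \text{ is non-decreasing and right-continuous.}
\end{equation}
We use no other property of the APF. In particular, its mean may have jumps and its variance may vanish on any part of $[0,T]$.

\subsection{Background and objective}\label{s:background}

\citet[Theorem~4.1 and Appendix~F]{BM} follow the strategy used by \citet{Chazal13} for persistence landscapes. They estimate the bracketing numbers of the class of evaluation maps, conclude from the bracketing central limit theorem that this class is Donsker, and apply the bootstrap theorem of \citet{GZ}. The shortest route known to us replaces the bracketing computation by the central limit theorem for monotone processes \citep[Example~2.11.16]{VW}. \citet{Nguyen} likewise obtain bootstrap bands for bounded monotone loss functions from a functional central limit theorem.

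Written out in full, this route has three substantial parts. The first is the functional central limit theorem, whose standard proof is by chaining. The second is the transfer to the bootstrap, whose standard proof uses multiplier inequalities and Poissonization \citep[Chapters~2.9 and~3.6]{VW}. The third, often left implicit, is that the limit law has no atom at the relevant quantile, since convergence in distribution alone does not determine the coverage. For this one may turn to the theory of Gaussian suprema, see \citet{Tsirelson}, \citet{HSD}, and \citet{GMR}. The quantitative approach of \citet{Chazal15} assumes a variance bounded away from zero, which fails on $[0,T]$ because $A(0)=0$.

Our objective is to replace all three parts by one inequality, Lemma~\ref{l:max}. We need no entropy bounds, no chaining, and no weak convergence in a function space. Apart from basic facts such as Jensen's inequality and the law of large numbers, we use the following textbook results.
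\begin{enumerate}
\item[(a)] \emph{Doob's inequality.} If $S_0=0,S_1,\ldots,S_n$ are the partial sums of independent, bounded, centred random variables, then $\E\max_jS_j^4\le(4/3)^4\,\E S_n^4$.
\item[(b)] \emph{Lyapunov's central limit theorem.} For each $r$, let $Y_{r1},\ldots,Y_{rr}$ be independent centred random vectors of a fixed finite dimension. If $\sum_i\operatorname{Cov}(Y_{ri})\to\Sigma$ and $\sum_i\E|Y_{ri}|^4\to0$, then $\sum_iY_{ri}$ converges in distribution to the possibly singular normal law $N(0,\Sigma)$.
\item[(c)] \emph{P\'olya's theorem.} Distribution functions which converge pointwise to a continuous distribution function converge uniformly.
\end{enumerate}

The individual devices in the proof are not new. Symmetrization by random signs, and the random walk it produces for an empirical distribution function, are classical; see \citet{Pollard} for the method. So is summing fourth moments over a partition \citep{Billingsley}. Writing a monotone function as an average of indicators is a familiar idea, and \citet[Theorem~1]{Nguyen} also carry a maximal inequality over from indicators to monotone functions. Treating the bootstrap as a triangular array goes back to \citet{BF}, and the asymptotic uniformity of bootstrap $p$-values underlies \citet{Beran}. Our argument against atoms is a simple case of the stratification method, see \citet{DLS}. What we contribute is their combination into a short and complete proof.

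\subsection{Outline}

Sections~\ref{s:one} and~\ref{s:two} state the results for one sample and two samples of APFs, respectively. Appendix~\ref{a:one} proves the main theorem, and Appendix~\ref{a:two} adds the few lines needed for two samples.

\section{A single sample of accumulated persistence functions}\label{s:one}

Let $A_1,A_2,\ldots$ be independent and identically distributed (IID) random functions satisfying \eqref{e:mono} for some constant $L>0$. Put $\mu(m)=\E A_1(m)$ and $\overline A_r=r^{-1}\sum_{i=1}^rA_i$. A bootstrap sample $A_1^*,\ldots,A_r^*$ consists of $r$ independent draws from the empirical distribution of $A_1,\ldots,A_r$. Denote its average by $\overline{A^*_r}$, and set
\[
\theta^*=\sqrt r\sup_{m\in[0,T]}\bigl|\overline{A^*_r}(m)-\overline A_r(m)\bigr| .
\]
Given the data, let $\theta_1^*,\ldots,\theta_B^*$ be independent copies of $\theta^*$. For $\alpha\in(0,1)$, define
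\begin{equation}\label{e:quantile}
\hat q^B_\alpha=\inf\Bigl\{q\ge0:\ \frac1B\sum_{j=1}^B1(\theta_j^*>q)\le\alpha\Bigr\}.
\end{equation}
The first assertion below is Theorem~4.1 of \citet{BM}. The proof is in Appendix~\ref{a:one}.

\begin{theorem}\label{t:one}
In this setting, the following iterated limit exists and satisfies
\[
\lim_{r\to\infty}\lim_{B\to\infty}
\Prob\Bigl(\bigl|\overline A_r(m)-\mu(m)\bigr|\le\hat q^B_\alpha/\sqrt r\ \text{ for all }m\in[0,T]\Bigr)\ \ge\ 1-\alpha .
\]
It equals $1-\alpha$ if $\Var A_1(m)>0$ for some $m\in[0,T]$, and it equals $1$ otherwise.
\end{theorem}

\paragraph*{Example 1 (a single feature).} Suppose each diagram has one feature, with lifetime and multiplicity one and a random meanage. Then $\overline A_r$ is the empirical distribution function of the meanages, and Theorem~\ref{t:one} gives the bootstrap Kolmogorov--Smirnov band of \citet{BF}. If we attach independent random signs $\varepsilon_i$ to the observations, then $\sum_i\varepsilon_iA_i(m)$ moves along a simple random walk as $m$ increases. The proof of Lemma~\ref{l:max} reduces general APFs to this picture.

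\section{Two samples of accumulated persistence functions}\label{s:two}

Now let $A_1,\ldots,A_{r_1}$ and $A_{r_1+1},\ldots,A_r$ be two independent IID samples of functions satisfying \eqref{e:mono}, where $r=r_1+r_2$. Let $\mathcal H_0$ be the hypothesis that their distributions agree. For an interval $I=[T_1,T_2]\subseteq[0,T]$, put
\[
KS_{r_1,r_2}=\sqrt{\frac{r_1r_2}{r}}\ \sup_{m\in I}\Bigl|\frac1{r_1}\sum_{i\le r_1}A_i(m)-\frac1{r_2}\sum_{i>r_1}A_i(m)\Bigr| .
\]
Here $\theta^*$ denotes the same expression computed from $r$ independent draws from the pooled sample, and $\hat q_\alpha^B$ is again given by \eqref{e:quantile}. \citet[Theorem~5.1]{BM} justify the resulting test by Theorem~3.7.7 of \citet{VW}. Appendix~\ref{a:two} obtains it from our one-sample argument.

\begin{theorem}\label{t:two}
Suppose that $\min(r_1,r_2)\to\infty$ as $r\to\infty$. Then
\[
\lim_{r\to\infty}\lim_{B\to\infty}\Prob\bigl(KS_{r_1,r_2}>\hat q^B_\alpha\bigr)
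\]
equals $\alpha$ if $\mathcal H_0$ holds and $\Var A_1(m)>0$ for some $m\in I$. It equals $1$ if the two mean functions differ at some point of $I$.
\end{theorem}

The variance condition is necessary: if it fails under $\mathcal H_0$, then $KS_{r_1,r_2}=0$ almost surely and the test never rejects.

\appendix
\section*{Appendix}

After dividing all functions by $L$, we may assume $L=1$. We work on a compact interval $I\subseteq[0,T]$ and write $\|f\|$ for the supremum of $|f|$ over its domain. Suprema of right-continuous functions over intervals can be taken over fixed countable sets, so they are measurable. The symbols $\Prob^*$ and $\E^*$ refer to the bootstrap given the data, and $\Rightarrow$ denotes convergence in distribution of real random variables.

For each $r$, let $w_1,\ldots,w_r$ be non-random real weights, depending on $r$, with
\begin{equation}\label{e:weights}
\sum_{i=1}^rw_i^2=1,\qquad \eta_r:=\sum_{i=1}^rw_i^4\to0 .
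\end{equation}
For an IID sequence $A_1,A_2,\ldots$ as in Section~\ref{s:one}, define on $I$
\[
G_r=\sum_{i=1}^rw_i(A_i-\mu),\qquad G_r^*=\sum_{i=1}^rw_i(A_i^*-\overline A_r).
\]
Theorem~\ref{t:one} needs only $I=[0,T]$ and $w_i=r^{-1/2}$. General weights require no extra work and cover Theorem~\ref{t:two} as well.

\section{Proof of Theorem~\ref{t:one}}\label{a:one}

We first find the common limit law of $\|G_r\|$ and $\|G_r^*\|$, and then deduce the theorem. The maximal inequality behind this, Lemma~\ref{l:max}, is proved last and depends on nothing before it.

\begin{lemma}\label{l:limit}
Suppose $\Var A_1(m_0)>0$ for some $m_0\in I$. There is a real random variable $M$ with a continuous distribution function such that $\|G_r\|\Rightarrow M$ and, for almost every data sequence, $\|G_r^*\|\Rightarrow M$ under $\Prob^*$.
\end{lemma}

\begin{proof}
\emph{Discretization.} For an integer $N\ge1$, partition $I$ into the finitely many sets $J$ on which $\lfloor N\mu\rfloor$ takes its different values. Since $\mu$ is non-decreasing and right-continuous, each cell $J$ is an interval with a smallest element. Let $\pi_N$ map each point to the smallest element of its cell. By monotone convergence,
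\[
p_J:=\E\Bigl\{\sup_JA_1-A_1(\min J)\Bigr\}=\sup_J\mu-\mu(\min J),
\]
so $p_J\le1/N$ and $\sum_Jp_J\le1$. Bounding a maximum over the cells by a sum and using Lemma~\ref{l:max}, we get
\begin{equation}\label{e:disc}
\limsup_{r\to\infty}\E\|G_r-G_r\circ\pi_N\|^4\le152\sum_Jp_J^2\le152/N=:\delta_N^4 .
\end{equation}

\emph{Convergence.} Let $Q$ be a countable dense subset of $I$ containing $m_0$, $\max I$, and all the sets $\pi_N(I)$. Let $(Z(m))_{m\in Q}$ be a centred Gaussian family with the same covariances as $A_1$, and put $M=\|Z\|$. By (b), the restriction of $G_r$ to any finite subset of $Q$ converges in distribution to that of $Z$. Fatou's lemma and \eqref{e:disc} therefore give $\E\max_{Q_0}|Z-Z\circ\pi_N|^4\le\delta_N^4$ for each finite $Q_0\subset Q$. Letting $Q_0$ increase to $Q$, we obtain
\begin{equation}\label{e:discZ}
\E\|Z-Z\circ\pi_N\|\le\delta_N .
\end{equation}
In particular, $M<\infty$ almost surely. As $\pi_N(I)$ is finite, $\|G_r\circ\pi_N\|\Rightarrow\|Z\circ\pi_N\|$. Hence, by \eqref{e:disc} and \eqref{e:discZ}, every bounded $1$-Lipschitz function $f$ satisfies
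\[
\limsup_{r\to\infty}\bigl|\E f(\|G_r\|)-\E f(M)\bigr|\le2\delta_N .
\]
Letting $N\to\infty$ proves $\|G_r\|\Rightarrow M$.

\emph{The bootstrap.} Under $\Prob^*$, the $A_i^*$ are IID, satisfy \eqref{e:mono}, and have mean $\overline A_r$. So Lemma~\ref{l:max} applies to $G_r^*$ on the same cells, with $p_J$ replaced by $r^{-1}\sum_{i\le r}\{\sup_JA_i-A_i(\min J)\}$. By the strong law of large numbers, almost surely these averages converge to $p_J$ for all the countably many cells, and the empirical covariances converge to those of $Z$ at all pairs of points of $Q$. For such data, \eqref{e:disc} and the finite-dimensional convergence to $Z$ hold for $G_r^*$ under $\Prob^*$. The preceding paragraph then gives $\|G_r^*\|\Rightarrow M$.

\emph{No atoms.} We have $\Prob(M=0)\le\Prob(Z(m_0)=0)=0$. Fix $x>0$ and $N$. Let $\xi=(\xi_1,\ldots,\xi_\nu)$ be an orthonormal basis in $L^2$ for the span of the variables $Z(s)$, $s\in\pi_N(I)$. Then $\xi$ is a standard normal vector, and Gaussian regression gives
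\[
Z(m)=h(m)\cdot\xi+W(m),\qquad m\in Q,
\]
where $h(m)=\E\{Z(m)\xi\}$ has length at most one and $W=Z-\E(Z\mid\xi)$ is independent of $\xi$. Put $R=Z-Z\circ\pi_N$. As $Z\circ\pi_N$ is a function of $\xi$, we also have $W=R-\E(R\mid\xi)$, so $\E\|W\|\le2\delta_N$ by \eqref{e:discZ}.

Condition on a value of $W$ with $\|W\|<x$. The function $z\mapsto\|h\cdot z+W\|$ on $\mathbb R^\nu$ is finite, convex, and less than $x$ at the origin. It therefore takes the value $x$ at most once on each ray from the origin. By polar coordinates, the set where it equals $x$ has standard normal measure zero (for $\nu=0$ it is empty). Consequently
\[
\Prob(M=x)\le\Prob(\|W\|\ge x)\le2\delta_N/x ,
\]
and letting $N\to\infty$ gives $\Prob(M=x)=0$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:one}.}
Take $I=[0,T]$ and $w_i=r^{-1/2}$, and put $S_r=\|G_r\|$. Then $\theta^*=\|G_r^*\|$, and the band covers $\mu$ exactly when $S_r\le\hat q_\alpha^B$. If $A_1$ has zero variance everywhere, then $S_r=0$ almost surely by right-continuity, and the coverage is one. Assume from now on that this is not the case.

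By \eqref{e:quantile}, $\hat q_\alpha^B$ is the $(\lfloor\alpha B\rfloor+1)$th largest of the $\theta_j^*$. Thus $S_r\le\hat q_\alpha^B$ if and only if more than $\alpha B$ of the $\theta_j^*$ are at least $S_r$. Given the data, their number is binomial with parameters $B$ and $U_r=\Prob^*(\theta^*\ge S_r)$. The law of large numbers when $U_r\ne\alpha$, the central limit theorem when $U_r=\alpha$, and bounded convergence give
\begin{equation}\label{e:inner}
\lim_{B\to\infty}\Prob\bigl(S_r\le\hat q_\alpha^B\bigr)=\Prob(U_r>\alpha)+\tfrac12\Prob(U_r=\alpha).
\end{equation}
Let $F$ be the continuous distribution function of $M$ in Lemma~\ref{l:limit}. By that lemma and (c), almost surely,
\[
|U_r-\{1-F(S_r)\}|\le\sup_x|\Prob^*(\theta^*<x)-F(x)|\to0 .
\]
Since $S_r\Rightarrow M$, it follows that $U_r\Rightarrow1-F(M)$, which is uniform on $[0,1]$. So the right side of \eqref{e:inner} tends to $1-\alpha$. \qed

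\begin{lemma}\label{l:max}
Let $J\subseteq I$ be an interval with smallest element $s$, and let $p=\E\{\sup_JA_1-A_1(s)\}$. Then, for every $r$,
\[
\E\sup_{m\in J}|G_r(m)-G_r(s)|^4\le152\,(p^2+\eta_r\,p).
\]
\end{lemma}

\begin{proof}
Define $X_i:J\to[0,1]$ by $X_i(m)=A_i(m)-A_i(s)$. Let $X_i'$ be copies of the $X_i$, let $\varepsilon_i$ be uniform on $\{-1,1\}$, and let $V_i$ be uniform on $(0,1)$, with all these objects independent. By Jensen's inequality and the symmetry of $X_i-X_i'$, the expectation in the lemma is
\begin{equation}\label{e:sym}
\E\Bigl\|\sum_iw_i(X_i-\E X_i)\Bigr\|^4
\le\E\Bigl\|\sum_i\varepsilon_iw_i(X_i-X_i')\Bigr\|^4
\le16\,\E\Bigl\|\sum_i\varepsilon_iw_iX_i\Bigr\|^4 .
\end{equation}
Now round each $X_i(m)$ at random to $0$ or $1$, by setting
\[
K_m=\{i:V_i<X_i(m)\},\qquad K=\bigcup_{m\in J}K_m=\Bigl\{i:V_i<\sup_JX_i\Bigr\}.
\]
Averaging $\sum_{i\in K_m}\varepsilon_iw_i$ over the $V_i$ gives back $\sum_i\varepsilon_iw_iX_i(m)$. Moreover, the sets $K_m$ increase with $m$. So, given all $X_i$ and $V_i$, we can order $K$ so that every $K_m$ is an initial segment, and the sums $\sum_{i\in K_m}\varepsilon_iw_i$ are then positions of one random walk with independent centred steps. By Jensen's inequality, (a), and expansion of the fourth power,
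\begin{align*}
\E\Bigl\|\sum_i\varepsilon_iw_iX_i\Bigr\|^4
&\le\E\sup_{m\in J}\Bigl(\sum_{i\in K_m}\varepsilon_iw_i\Bigr)^4\\
&\le\Bigl(\frac43\Bigr)^4\E\Bigl(\sum_{i\in K}\varepsilon_iw_i\Bigr)^4
\le3\Bigl(\frac43\Bigr)^4\E\Bigl(\sum_{i\in K}w_i^2\Bigr)^2 .
\end{align*}
The events $\{i\in K\}$ are independent and have probability $p$, so the last expectation is at most $p^2+\eta_rp$. Combining this with \eqref{e:sym} and $16\cdot3\cdot(4/3)^4<152$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{t:two}}\label{a:two}

Put $\kappa=\sqrt{r_1r_2/r}$, and take $w_i=\kappa/r_1$ for $i\le r_1$ and $w_i=-\kappa/r_2$ for $i>r_1$. Then $\sum_iw_i^2=1$ and $\eta_r\le\max_iw_i^2\le1/\min(r_1,r_2)$, so \eqref{e:weights} holds. Since $\sum_iw_i=0$, we have $\theta^*=\|G_r^*\|$, where $G_r^*$ is formed from the pooled sample. The derivation of \eqref{e:inner} is valid for any statistic $S_r$, and we use it with $S_r=KS_{r_1,r_2}$.

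Under $\mathcal H_0$, the pooled sample is distributed as the first $r$ terms of one IID sequence, and $S_r=\|G_r\|$. As in the proof of Theorem~\ref{t:one}, Lemma~\ref{l:limit} shows that the acceptance probability \eqref{e:inner} tends to $1-\alpha$.

If the mean functions differ at a point of $I$, then $S_r\to\infty$ in probability, by the law of large numbers at that point and because $\kappa\to\infty$. The $A_i^*$ are still IID under $\Prob^*$, so Lemma~\ref{l:max} with $J=I$ gives
\[
\E^*\theta^*\le\E^*|G_r^*(T_1)|+304^{1/4}\le1+304^{1/4}<6 .
\]
By Markov's inequality, $U_r\le6/S_r\to0$ in probability. Hence \eqref{e:inner} tends to $0$. \qed

\end{document}
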